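# THE EXACT EXPONENT IN THE EQUIVALENCE THEOREM FOR $L_1$ CONVERGENCE OF THE KERNEL REGRESSION ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the best distribution-free exponent in the exponential $L_1$ convergence of the kernel regression estimate. For window kernels it is inversely proportional to a kissing number in high dimension. When the design has a density, the best exponent is an explicit function that involves neither the kernel nor the dimension.

**AMS Subject Classification:** Primary 62G08; secondary 60F10.

**Key words and phrases:** Regression function; kernel estimate; exponential convergence; large deviations; relative entropy; kissing number.

## 1. Introduction

Suppose that $(X,Y)$ has distribution $P$ on $R^d\times[-1,1]$, and that $n$ independent copies $(X_i,Y_i)$ are observed. The *kernel estimate* of $m(x)=E(Y\mid X=x)$ is

$$m_n(x)=\sum_{i=1}^nY_iK_h(x-X_i)\Big/\sum_{i=1}^nK_h(x-X_i),$$

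with $K_h(x)=K(x/h)$, $h=h_n>0$ and $0/0=0$. Its error is $J_n=\int|m_n-m|\,d\mu$, where $\mu$ is the distribution of $X$. (If $|Y|\le M$, replace $\varepsilon$ by $\varepsilon/M$ in the exponents below.) The Borel function $K$ is assumed *regular*: for some $B>0$ and some ball $S_r$ of radius $r$ about the origin, $K\ge BI_{S_r}$ and $\int\sup_{y\in x+S_r}K(y)\,dx<\infty$.

Devroye and Krzyżak (1989) proved that weak, strong and exponential convergence of $J_n$ for all $P$ are each equivalent to

$$h\to0,\qquad nh^d\to\infty.\tag{1}$$

Their argument gives $\mathbb P(J_n>\varepsilon)\le e^{-cn}$ for large $n$, with $c$ of order $\varepsilon^4/\varrho^2$. Here $\varrho$ is a covering constant, which can grow exponentially with $d$. The best exponents known to us are of order $\varepsilon^2/\varrho^2$; see Devroye, Györfi and Lugosi (1996, Chapter 10) and Györfi, Kohler, Krzyżak and Walk (2002, Chapter 23). Later work has mostly concerned almost sure convergence for unbounded $Y$ (Walk (2005), Hansmann, Kohler and Walk (2019)).

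Exact exponents are known for the $L_1$ error in density estimation (Louani (2000); for partitions, Beirlant, Devroye, Györfi and Vajda (2001)). For kernel regression, Louani (1999) and Mokkadem, Pelletier and Thiam (2008) obtained pointwise large deviation results, at speed $nh^d$ and under continuity assumptions. The exponent of $J_n$ presents two further difficulties. The estimate is a ratio whose denominator may collapse on the rare event, and an arbitrary $\mu$ may have structure at every scale. In this paper we determine the best distribution-free value of $c$, for every $\varepsilon$ and every sequence satisfying (1).

Let $D(\cdot\|\cdot)$ denote relative entropy, and let $\kappa(u,p)$ be the relative entropy of the law on $\{-1,1\}$ with mean $u$ with respect to the one with mean $p$. A *configuration* is a finite list of locations $x_i\in R^d$, marks $p_i\in(-1,1)$ and values $f_i\in[-1,1]$, together with two strictly positive probability vectors $(\lambda_i)$ and $(\nu_i)$. Put

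$$K_{ij}=K(x_i-x_j)I_{[p_i=p_j]},\qquad g_i=\sum_jK_{ij}\nu_jf_j\Big/\sum_jK_{ij}\nu_j.$$

The *error* and the *cost* of the configuration are, respectively,

$$\sum_i\lambda_i|g_i-p_i|\qquad\text{and}\qquad D(\nu\|\lambda)+\sum_i\nu_i\kappa(f_i,p_i).$$

For $0<\varepsilon<2$, let $c_K(\varepsilon)$ be the infimum of the cost over configurations with error greater than $\varepsilon$. A *window* is the indicator of the closed unit ball of some norm.

**Theorem 1** (The main result). *For a regular kernel $K$, the following are equivalent.*

(A) *For every $P$ and every $\varepsilon\in(0,2)$,*
$$\limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\varepsilon)\le-c_K(\varepsilon).$$

(B) *For every $P$, $J_n\to0$ almost surely.*

(C) *For every $P$, $J_n\to0$ in probability.*

(D) *Condition (1) holds.*

*If $K$ is continuous or a window, the exponent cannot be improved: for every sequence satisfying (1) and every $\varepsilon\in(0,2)$,*

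$$\sup_P\ \limsup_{n\to\infty}\frac1n\log\mathbb P(J_n>\varepsilon)=-c_K(\varepsilon).\tag{2}$$

To evaluate $c_K$, write $K_h\nu(x)=\int K_h(x-z)\,\nu(dz)$ and

$$w_\nu(z)=\int\frac{K(x-z)}{K_1\nu(x)}\,\nu(dx),\qquad\varrho=\sup_{\nu,z}w_\nu(z),\qquad\Gamma=\sup_\nu\int w_\nu^2\,d\nu.$$

The suprema are over probability measures, finitely supported ones in the case of $\Gamma$. Since $\int w_\nu\,d\nu=1$, we have $1\le\Gamma\le\varrho$. For a window, let $\tau$ be the *strict kissing number*, the largest number of points of the unit ball at mutual distances greater than one. Finally, set

$$\psi(s)=\log\frac{\sinh s}{s}+s\coth s-1,\qquad\varphi(\varepsilon)=\varepsilon\,s(\varepsilon),$$

where $s(\varepsilon)$ is the positive root of $\psi(s)=\varepsilon s$, and $\psi(0)=\varphi(0)=0$. We will see that $\varphi(\varepsilon)\ge2\varepsilon^2$.

**Theorem 2** (The size of the exponent). (i) *For every regular kernel,*

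$$\frac{\varepsilon^2}{2\Gamma+4\varepsilon}\le c_K(\varepsilon)\le\frac{\varepsilon^2}{2\Gamma}\Big(1+\frac{\varrho^2\varepsilon^2}{\Gamma^2}\Big),$$

*the first inequality for all $\varepsilon\in(0,2)$ and the second for $\varepsilon<\Gamma/\varrho$. Thus $c_K(\varepsilon)\sim\varepsilon^2/(2\Gamma)$ as $\varepsilon\to0$.*

(ii) *Fix $\varepsilon\in(0,2)$. Along any sequence of regular kernels with $\varrho\to\infty$, in any dimensions, $\liminf\varrho\,c_K(\varepsilon)\ge\varphi(\varepsilon)$. For windows, $\varrho=\tau$, and $\tau\,c_K(\varepsilon)\to\varphi(\varepsilon)$ as $\tau\to\infty$.*

When $X$ has a density, we can treat each distribution separately. For $t\ge0$ and $0\le\varepsilon\le1+\int|m|\,d\mu$, define

$$\chi_x(t)=\max_{\pm}\ \inf_{s\in R}E\big(e^{s(Y-m(x)\pm t)}\mid X=x\big),$$

$$V(\varepsilon)=\sup\Big\{\int\chi_x(t(x))\,\mu(dx):\ 0\le t(x)\le1+|m(x)|,\ \int t\,d\mu\ge\varepsilon\Big\}.$$

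Let $L(t)=\sup_{s\ge0}(st-\psi(s))$. This is the tight lower bound for relative entropy of Vajda (1970), in the parametrization of Fedotov, Harremoës and Topsøe (2003). Let $s_*\approx0.797$ be the positive root of $s=1-e^{-2s}$, let $\varepsilon_*=2-1/s_*\approx0.745$, and put

$$c_0(\varepsilon)=\begin{cases}L(\varepsilon),&0\le\varepsilon\le\varepsilon_*,\\[2pt] L(\varepsilon_*)+\log\dfrac{2-\varepsilon_*}{2-\varepsilon},&\varepsilon_*<\varepsilon<2.\end{cases}$$

**Theorem 3** (Designs with a density). *Let $K$ be regular, let (1) hold, and let $\mu$ have a density.*

(i) *For $0<\varepsilon<1+\int|m|\,d\mu$, $\ \limsup n^{-1}\log\mathbb P(J_n>\varepsilon)\le\log V(\varepsilon)$.*

(ii) *The limit exists and equals $\log V(\varepsilon)$ if $0<\varepsilon\le E(Y-m(X))^2/8$. The same holds for every $\varepsilon$ in (i) if the conditional support of $Y$ given $X$ contains $-1$ and $1$ almost surely.*

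(iii) *For $\varepsilon\in(0,2)$, the supremum of $\limsup n^{-1}\log\mathbb P(J_n>\varepsilon)$ over all $P$ with the given marginal $\mu$ is $-c_0(\varepsilon)$. Moreover, $c_0(\varepsilon)\ge\varepsilon^2/2$.*

**Remark 1** (Comparison with earlier bounds). The exponent is always at least $\varepsilon^2/(2\varrho+4\varepsilon)$, which removes one factor of $\varrho$ from the earlier results. For the cubic window, $\tau=2^d$. There the earlier exponent is of order $\varepsilon^24^{-d}$, the true one is asymptotic to $\varphi(\varepsilon)2^{-d}$, and with a density it is at least $\varepsilon^2/2$. For $Y\in\{-1,1\}$ the upper bounds carry over to the kernel discrimination rule, whose excess error probability is at most $J_n$.

**Remark 2** (A change of regime). In density estimation the exponent is $L(\varepsilon)$ for all $\varepsilon$. The function $c_0$ falls below $L$ beyond $\varepsilon_*$. The proof shows why: it then becomes cheaper to leave a region almost without data and to let a few atypical responses determine the ratio there.

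**Remark 3** (Unbounded $Y$). No tail condition can replace boundedness in (A). Let $X$ be atomless, and let $Y$ be independent of $X$, integrable and not essentially bounded, for instance normal. Under (1), $n^{-1}\log\mathbb P(J_n>\varepsilon)\to0$ for every $\varepsilon>0$. This is proved in the Appendix.

**Remark 4** (Scope). We do not claim (2) for discontinuous kernels other than windows, nor the existence of the limit outside the cases of Theorem 3(ii).

## 2. Proof of Theorem 1

We use the chain rule, convexity and the data processing inequality for $D$, as well as Pinsker's inequality $D(Q\|P)\ge\|Q-P\|_1^2/2$. We also use the standard bounds

$$D(Q\|P)\ge\int u\,dQ-\log\int e^u\,dP,\tag{3}$$

$$Q(A)\log\frac1{P(A)}\le D(Q\|P)+\log2.\tag{4}$$

Suppose that $J_n$, still defined with the $m$ and $\mu$ of $P$, exceeds $\varepsilon$ with probability tending to one when the data are drawn from $Q_n$. Applying (4) to the product measures gives

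$$\liminf\frac1n\log\mathbb P(J_n>\varepsilon)\ge-\limsup D(Q_n\|P).\tag{5}$$

The same holds along subsequences. The lemmas quoted below are proved in Sections 5 and 6.

By Theorem 2(i), whose proof does not use Theorem 1, $c_K$ is positive. Hence (A) implies (B) by the Borel–Cantelli lemma, and (B) implies (C).

**(D) implies (A).** Suppose that $-n^{-1}\log\mathbb P(J_n>\varepsilon)\to c<\infty$ along a subsequence, to which we restrict $n$. We must show that $c\ge c_K(\varepsilon)$.

Lemma 2 supplies laws $Q_n$, with $X$-marginals $\nu_n$ equivalent to $\mu$, and sets $H_n$ with $\nu_n(H_n)\to0$. Let $f_n$ be the regression function of $Q_n$, and put $g_n=K_h(f_n\nu_n)/K_h\nu_n$. The lemma states that

$$\limsup D(Q_n\|P)\le c,\qquad\int_{H_n^c}|g_n-m|\,d\mu+\int_{H_n}(1+|m|)\,d\mu\ge\varepsilon-o(1).\tag{6}$$

Rounding $Y$ at random to $\pm1$, with conditional mean $Y$, shows that

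$$D(Q_n\|P)\ge D(\nu_n\|\mu)+\int\kappa(f_n,m)\,d\nu_n.\tag{7}$$

We may assume that these entropies are bounded. By (4), $\sup_n\nu_n(A)\to0$ as $\mu(A)\to0$.

Fix $\gamma\in(0,1)$ and a small $\delta>0$. Take a function $p:R^d\to[-\gamma,\gamma]$ that is constant on each of finitely many disjoint boxes with $\mu$-null boundaries, and zero elsewhere. Choose it so close to $\gamma m$ in $L_1(\mu)$ that

$$\int|p-\gamma m|\,d\mu\le\delta,\qquad\frac2{1-\gamma^2}\,\sup_n\int|p-\gamma m|\,d\nu_n\le\delta.$$

Convexity gives $\kappa(\gamma f_n,\gamma m)\le\kappa(f_n,m)$, and $\partial\kappa(u,p)/\partial p=(p-u)/(1-p^2)$. Hence

$$\int\kappa(\gamma f_n,p)\,d\nu_n\le\int\kappa(f_n,m)\,d\nu_n+\delta.\tag{8}$$

The share of the weight at $x$ that comes from other values of $p$ is

$$\pi_n(x)=\frac1{K_h\nu_n(x)}\int K_h(x-z)I_{[p(z)\ne p(x)]}\,\nu_n(dz).$$

Let $N_a$ be the $a$-neighborhood of the boundaries of the boxes. Lemma 1(b) gives $\int\pi_n\,d\nu_n\le\nu_n(N_a)+o(1)$. Since $\mu(N_a)\to0$ as $a\to0$, it follows that $\int\pi_n\,d\nu_n\to0$. We can therefore enlarge $H_n$ to a set $G_n$ such that $\nu_n(G_n)\to0$ and $\pi_n\to0$ uniformly off $G_n$. By (6),

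$$\int_{G_n^c}|g_n-m|\,d\mu+2\mu(G_n)\ge\varepsilon-o(1).\tag{9}$$

We now build a generalized configuration, in the sense of Lemma 3, on $R^d\cup\{*\}$. A point $z\in R^d$ gets location $z/h$, mark $p(z)$ and value $\gamma f_n(z)$. The extra point gets location $0$, value $1$ and mark $-\gamma'$, with $\gamma'\in(\gamma,1)$ fixed. The two measures are

$$\lambda=\frac{\mu|_{G_n^c}+\nu_n|_{G_n}+\mu(G_n)\delta_*}{1+\nu_n(G_n)},\qquad\nu=\frac{\nu_n+\nu_n(G_n)\delta_*}{1+\nu_n(G_n)}.$$

They are equivalent, and Jensen's inequality on $G_n$ gives $D(\nu\|\lambda)\le D(\nu_n\|\mu)$. By (7) and (8), the cost is at most

$$D(Q_n\|P)+\delta+\nu_n(G_n)\kappa(1,-\gamma')\le c+\delta+o(1).$$

The smoothed value at $z\in R^d$ differs from $\gamma g_n(z)$ by at most $2\pi_n(z)$. At the extra point, the smoothed value and the mark differ by $1+\gamma'\ge2\gamma$. By (9), the error is at least $\gamma\varepsilon-\delta-o(1)$.

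Lemma 3 now yields $c_K(\gamma\varepsilon-2\delta)\le c+\delta$. Let $\delta\to0$ and $\gamma\to1$, and use the left continuity of $c_K$ from the same lemma.

**(C) implies (D).** This implication is due to Devroye and Krzyżak (1989), who sketch a proof. We include an argument for completeness.

If $h\ge h_0>0$ infinitely often, let $X$ be uniform on $\{0,a\}$ with $0<\|a\|<rh_0$, and let $Y=I_{[X=a]}$. Along those $n$, $\liminf m_n(0)\ge B/(2\sup K)$ almost surely, which contradicts (C). So $h\to0$.

Suppose next that $nh^d$ is bounded along a subsequence. Let $j$ be the least integer with $\sqrt d\,2^{-j}<rh$, and let $l=\lfloor d^{-1}\log_2n\rfloor$. Then $j-l$ is bounded below. After thinning, $l$ increases, and $j-l$ is either constant or positive and increasing. In both cases there is a set $S$ of positive integers with $|S\cap[1,j]|=l+O(1)$ along the subsequence.

Give the coordinates of $X$ independent binary digits, fair at positions in $S$ and zero elsewhere. Let $Y$ be an independent fair sign. Each dyadic cube of side $2^{-j}$ has mass zero or of exact order $1/n$. Thus the cube containing $X$ contains a data point with probability bounded away from zero. Also, $nK_h\mu$ is uniformly bounded, by (12) below. By Markov's inequality, the largest weight in $m_n(X)$ exceeds a fixed positive constant with probability bounded away from zero. Given $X,X_1,\dots,X_n$, the mean of $|m_n(X)|$ is at least that weight. So $EJ_n\not\to0$, which contradicts (C) because $J_n\le2$.

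**Proof of (2).** Fix a configuration with error $\Delta>\varepsilon$ and cost $c$. We may assume that $K$ is continuous at every $x_i-x_j$. For a window, this is achieved by shrinking all locations slightly, which leaves each $K_{ij}$ unchanged. We construct one distribution that reproduces the configuration at infinitely many of the scales $h_n$.

For each distinct mark $p$ choose a point $z_p$, these points being more than $2\max_i\|x_i\|$ apart. Draw a mark $\Pi$ with $\mathbb P(\Pi=p)=\lambda\{i:p_i=p\}$. Given $\Pi$, draw independently a sign $Y$ with mean $\Pi$, and indices $I_1,I_2,\dots$ from $\lambda$ conditioned on $\{i:p_i=\Pi\}$. Put

$$X=z_\Pi+\sum_{k\ge1}b_kx_{I_k},\qquad b_k=h_{n_k}.$$

The $n_k$ are chosen below, subject to $b_1\le1/2$ and $b_{k+1}\le2^{-k}b_k$. Then $X$ determines $\Pi$, so $m(X)=\Pi$. This defines $P$.

Define $Q_k$ by the same formula for $X$, with the following changes. Draw $I_k$ from $\nu$, set $\Pi=p_{I_k}$, and give the sign $Y$ mean $f_{I_k}$. The other indices are drawn given $\Pi$ as before. By the chain rule and data processing, $D(Q_k\|P)\le c$.

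The variable $\xi_k=z_\Pi+\sum_{l<k}b_lx_{I_l}$ takes finitely many values and determines $\Pi$. The $Q_k$-law of $(\xi_k,I_k,Y)$ depends only on $n_1,\dots,n_{k-1}$. Let $q_k$ be the smallest $Q_k$-probability of a value of $\xi_k$. By (12), $K$ vanishes at infinity. We can therefore choose $n_k$ so large that both of the following hold.

- $K((x-x')/b_k)\le q_k/k$ whenever $x$ and $x'$ arise from different values of $\xi_k$.
- With probability at least $1-1/k$, a sample of size $n_k$ from $Q_k$ gives every value of $(\xi_k,I_k,Y)$ a frequency within a factor $1\pm1/k$ of its probability.

If $x$ and $x'$ arise from the same value of $\xi_k$, with $I_k=i$ and $I_k=j$, then $(x-x')/b_k=x_i-x_j+O(2^{-k})$. Divide the numerator and denominator of $m_{n_k}(x)$ by $n_k$ times the $Q_k$-probability of that value of $\xi_k$. On the event just described, they become

$$\frac{\sum_jK_{ij}\nu_jf_j}{\nu\{j:p_j=p_i\}}+o(1)\qquad\text{and}\qquad\frac{\sum_jK_{ij}\nu_j}{\nu\{j:p_j=p_i\}}+o(1),$$

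uniformly in $x$. Hence $m_{n_k}(x)=g_i+o(1)$. Since $I_k$ has law $\lambda$ under $P$, we get $J_{n_k}\to\Delta$ in probability for data drawn from $Q_k$. By (5), $\limsup n^{-1}\log\mathbb P(J_n>\varepsilon)\ge-c$. Taking the infimum of $c$ and using (A) proves (2). □

## 3. Proof of Theorem 2

Consider a configuration with error $\Delta>0$ and cost $c$. Write

$$u_i=|f_i-p_i|,\qquad v_i=|g_i-p_i|,\qquad\Delta'=\sum_i\nu_iv_i,\qquad w_j=\sum_i\frac{\nu_iK_{ij}}{\sum_lK_{il}\nu_l}.$$

Since $K_{ij}=0$ unless $p_i=p_j$,

$$v_i\le\sum_jK_{ij}\nu_ju_j\Big/\sum_jK_{ij}\nu_j,\tag{10}$$

and so $\Delta'\le\sum_j\nu_jw_ju_j$. The function $w_\nu$ does not change when $\nu$ is multiplied by a constant. Treating each mark separately therefore gives $\sum_j\nu_jw_j^2\le\Gamma$.

**Part (i).** For $\theta>0$, Pinsker's inequality gives

$$\sum_j\nu_j\kappa(f_j,p_j)\ge\tfrac12\sum_j\nu_ju_j^2\ge\sum_j\nu_j\big(\theta w_ju_j-\tfrac12\theta^2w_j^2\big)\ge\theta\Delta'-\tfrac12\theta^2\Gamma.$$

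For $0\le v\le2$ we have $e^{-\theta v}\le1-\theta v+\theta^2v$. So (3) gives

$$D(\nu\|\lambda)\ge-\theta\Delta'+\theta\Delta-\theta^2\Delta.$$

Adding, and taking $\theta=\Delta/(\Gamma+2\Delta)$, we obtain $c\ge\Delta^2/(2\Gamma+4\Delta)$. This expression increases with $\Delta$, and the first inequality follows.

For the second, take a finitely supported $\nu$ with $\Gamma_\nu=\int w_\nu^2\,d\nu$ close to $\Gamma$, and let $\varepsilon<\varepsilon'<\Gamma_\nu/\varrho$. Put $\lambda=\nu$, $p_i=0$ and $f_i=\varepsilon'w_\nu(x_i)/\Gamma_\nu$. The error is $\varepsilon'$. Since $\kappa(u,0)\le u^2(1+u^2)/2$, the cost is at most

$$\frac{\varepsilon'^2}{2\Gamma_\nu}\Big(1+\frac{\varrho^2\varepsilon'^2}{\Gamma_\nu^2}\Big).$$

Let $\varepsilon'\to\varepsilon$ and $\Gamma_\nu\to\Gamma$.

**Part (ii).** We first show that every configuration satisfies

$$\Delta\le\varphi^{-1}(\varrho c)+3c^{1/3}+\sqrt{2c}.\tag{11}$$

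Let $\eta=2c^{1/3}$ and $A=\{j:u_j>\eta\}$. By Pinsker's inequality, $\nu(A)\le2c/\eta^2$. Put $a_i=0$ for $i\in A$. For $i\notin A$, put $a_i=(v_i-\eta)_+$ and

$$\alpha_i=\sum_{j\in A}K_{ij}\nu_j,\qquad\beta_i=\sum_{j\notin A}K_{ij}\nu_j>0,\qquad T_i=\sum_jK_{ij}\nu_jL(u_j).$$

Suppose that $a_i>0$, and let $s=s(a_i)$. Then $L(u)\ge su-\psi(s)=s(u-a_i)$ for all $u$. With (10), this gives

$$a_i(\alpha_i+\beta_i)\le\sum_{j\in A}K_{ij}\nu_ju_j\le a_i\alpha_i+T_i/s.$$

Hence $\varphi(a_i)\le T_i/\beta_i$ for every $i\notin A$. Apply the definition of $\varrho$ to the restriction of $\nu$ to $A^c$, one mark at a time. Using Lemma 4(a), we get

$$\sum_i\nu_i\varphi(a_i)\le\sum_j\nu_jL(u_j)\sum_{i\notin A}\frac{\nu_iK_{ij}}{\beta_i}\le\varrho c.$$

As $\varphi$ is convex and increasing (Lemma 4(b)),

$$\Delta'\le\eta+2\nu(A)+\sum_i\nu_ia_i\le3c^{1/3}+\varphi^{-1}(\varrho c).$$

Finally, $\Delta-\Delta'=\sum_i(\lambda_i-\nu_i)(v_i-1)\le\|\lambda-\nu\|_1\le\sqrt{2c}$. This proves (11).

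Passing to the infimum, (11) holds with $\varepsilon$ and $c_K(\varepsilon)$ in place of $\Delta$ and $c$. If $\varrho\to\infty$ while $\varrho c_K(\varepsilon)$ stays bounded, the last two terms vanish. Hence $\liminf\varrho c_K(\varepsilon)\ge\varphi(\varepsilon)$.

Now let $K$ be a window, so that $\varrho=\tau$ by Lemma 1(d). Fix $\varepsilon'\in(\varepsilon,2)$, and put $s=s(\varepsilon')$ and $t=\psi'(s)$. Strict convexity of $\psi$ gives $t>\varepsilon'$, and $L(t)=s(t-\varepsilon')$. Let $q=\varepsilon'/(t-\varepsilon')$.

Place $\tau$ points in the unit ball at mutual distances greater than one, each with weight $1/(\tau+q)$. Add a point at the origin with weight $q/(\tau+q)$. Use these weights for both $\lambda$ and $\nu$. All points get the mark $p_s$ of Lemma 4(a). The added point gets the value $p_s+t$, and the others get the value $p_s$.

At each of the $\tau$ points, $g_i-p_s=qt/(1+q)=\varepsilon'$. The error thus exceeds $\varepsilon$ when $\tau$ is large. The cost is $qL(t)/(\tau+q)=\varphi(\varepsilon')/(\tau+q)$. So $\limsup\tau c_K(\varepsilon)\le\varphi(\varepsilon')$, and we let $\varepsilon'\to\varepsilon$. □

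## 4. Proof of Theorem 3

Let $P_x$ be the conditional law of $Y$, and let $R(x)\le1+|m(x)|$ be the largest distance from $m(x)$ to a point of its support. Define $V_0$ like $V$, but with the constraint $0\le t\le R$. The function $\chi_x$ is nonincreasing, $\chi_x(0)=1$, and $\chi_x(t)=0$ for $t>R(x)$.

Both $V$ and $V_0$ are concave. Indeed, take two functions $t_1,t_2$ and $\alpha\in(0,1)$. Since $\mu$ is atomless, Lyapunov's convexity theorem gives a set that carries the fraction $\alpha$ of the integrals of $t_1$, $t_2$, $\chi(t_1)$ and $\chi(t_2)$. Use $t_1$ on this set and $t_2$ elsewhere. In particular, $V$ and $V_0$ are continuous in the interiors of their domains.

**Part (i).** Normalize $\int K=1$. Take a subsequence along which $-n^{-1}\log\mathbb P(J_n>\varepsilon)\to c<\infty$. Let $Q_n,\nu_n,g_n,H_n,\eta_n$ be as in Lemma 2.

Replace $(X,Y)$ by $(X+hW,Y)$, where $W$ is independent with density $K$. This turns $P$ and $Q_n$ into laws $\tilde P_n$ and $\tilde Q_n$, whose marginals $\tilde\mu_n$ and $\tilde\nu_n$ have densities $h^{-d}K_h\mu$ and $h^{-d}K_h\nu_n$. The regression function of $\tilde Q_n$ is $g_n$. The definition of $H_n$ gives $\tilde\nu_n(H_n)\le\eta_n$.

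Let $M(x,s)$ and $M_n(x,s)$ be the conditional moment generating functions of $Y$ under $P$ and $\tilde P_n$. Convolutions with $h^{-d}K_h$ converge in $L_1(R^d)$. Hence $\tilde\mu_n\to\mu$ in total variation. Also, along a further subsequence, $M_n(x,s)\to M(x,s)$ for $\mu$-almost all $x$ and all rational $s$.

Put $a_n(x)=\inf_se^{-sg_n(x)}M_n(x,s)\in[0,1]$. Let $b_n$ equal $a_n$ off $H_n$ and $\eta_n$ on $H_n$. Use data processing, the chain rule, and then (3) for the conditional laws and for the marginals:

$$\begin{aligned}D(Q_n\|P)&\ge D(\tilde\nu_n\|\tilde\mu_n)-\int\log a_n\,d\tilde\nu_n\\&\ge D(\tilde\nu_n\|\tilde\mu_n)-\int\log b_n\,d\tilde\nu_n+\eta_n\log\eta_n\\&\ge-\log\int b_n\,d\tilde\mu_n-o(1).\end{aligned}$$

Thus $e^{-c}\le\liminf\int_{H_n^c}a_n\,d\mu$.

Fix a small $\delta>0$. Let $t_n=(|g_n-m|-\delta)_+$ off $H_n$ and $t_n=1+|m|$ on $H_n$. By (6), $\int t_n\,d\mu\ge\varepsilon-2\delta$ eventually. We claim that, for $\mu$-almost all $x$,

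$$\big(a_n(x)-\chi_x(t_n(x))\big)_+I_{[x\notin H_n]}\to0.$$

It suffices to check this along subsequences on which $x\notin H_n$ and $g_n(x)$ has a limit $u$. There $t_n(x)\le|u-m(x)|$ eventually, while

$$\limsup a_n(x)\le\inf_se^{-su}M(x,s)\le\chi_x(|u-m(x)|).$$

The claim follows because $\chi_x$ is nonincreasing. Dominated convergence now gives $e^{-c}\le V(\varepsilon-2\delta)$, and we let $\delta\to0$.

**Part (ii).** We first prove that $\liminf n^{-1}\log\mathbb P(J_n>\varepsilon)\ge\log V_0(\varepsilon)$ for $0<\varepsilon<\int R\,d\mu$. Let $\varepsilon<\varepsilon'<\int R\,d\mu$, let $t$ be admissible for $V_0(\varepsilon')$, and let $\varepsilon/\varepsilon'<\gamma<1$. Then $a(x)=\chi_x(\gamma t(x))$ is positive.

There is a law $Q_x$ with mean $u(x)=m(x)\pm\gamma t(x)$ and $D(Q_x\|P_x)=-\log a(x)$. It is an exponential tilt of $P_x$, or the unit mass at an atom that is an endpoint of the support. It depends measurably on $x$, because the tilted mean is monotone and continuous in the tilting parameter.

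Let $Q$ have these conditional laws and an $X$-marginal proportional to $a\,d\mu$. Then

$$D(Q\|P)=-\log\int a\,d\mu\le-\log\int\chi_x(t(x))\,\mu(dx).$$

Apply Theorem 1 to $Q$. Its marginal is equivalent to $\mu$ and all functions are bounded, so $\int|m_n-u|\,d\mu\to0$ in probability for data drawn from $Q$. Hence $J_n\to\gamma\int t\,d\mu>\varepsilon$. Apply (5), take the supremum over $t$, and let $\varepsilon'\to\varepsilon$.

It remains to show that $V(\varepsilon)=V_0(\varepsilon)$ in the two stated cases. If the conditional support contains $\pm1$, then $R=1+|m|$ and there is nothing to prove.

Suppose that $0<\varepsilon\le\sigma^2/8$, where $\sigma^2=\int\sigma^2(x)\,\mu(dx)$ and $\sigma^2(x)$ is the variance of $P_x$. Put $\theta=2\varepsilon/\sigma^2\le1/4$. The law $(1+\theta(y-m(x)))P_x(dy)$ has mean $m(x)+\theta\sigma^2(x)$, so $\theta\sigma^2(x)\le R(x)$ and $2\varepsilon\le\int R\,d\mu$. Its relative entropy is at most $\theta^2\sigma^2(x)$, so (3) gives $\chi_x(\theta\sigma^2(x))\ge1-\theta^2\sigma^2(x)$. Therefore

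$$V_0(2\varepsilon)\ge1-4\varepsilon^2/\sigma^2\ge V_0(\varepsilon)-\varepsilon/2.$$

By concavity, $V_0(\varepsilon'')\le V_0(\varepsilon)+(\varepsilon-\varepsilon'')/2$ for $0\le\varepsilon''\le\varepsilon$.

Now let $t$ be admissible for $V(\varepsilon)$, and let $H=\{t>R\}$. Setting $t$ to zero on $H$ raises the objective by $\mu(H)$ and lowers $\int t\,d\mu$ by at most $2\mu(H)$. So

$$\int\chi_x(t(x))\,\mu(dx)\le V_0\big((\varepsilon-2\mu(H))_+\big)-\mu(H)\le V_0(\varepsilon).$$

**Part (iii).** For $|y|\le1$ we have $e^{sy}\le\cosh s+y\sinh s$. Lemma 4 then gives $\chi_x(t)\le e^{-L(t)}\le e^{-c_0(t)}$. The last function is concave and decreasing, so $V(\varepsilon)\le e^{-c_0(\varepsilon)}$. The upper bound follows from (i), since $J_n$ never exceeds $1+\int|m|\,d\mu$.

For the lower bound we take $Y\in\{-1,1\}$ with $|m|<1$, so that (ii) applies. If $\varepsilon\le\varepsilon_*$, choose $m\equiv p_s$ with $\psi'(s)=\varepsilon$, and $t\equiv\varepsilon$. This gives $V(\varepsilon)\ge e^{-L(\varepsilon)}$.

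If $\varepsilon>\varepsilon_*$, choose a set of measure $\alpha$, where $0<\alpha<(2-\varepsilon)/(2-\varepsilon_*)$. On it put $m=p_{s_*}$ and $t=\varepsilon_*$. Elsewhere put $t=1+|m|$, with $m$ a constant so close to $-1$ that $\int t\,d\mu\ge\varepsilon$. Then $V(\varepsilon)\ge\alpha e^{-L(\varepsilon_*)}$, and we let $\alpha$ increase to its bound. In both cases $\varepsilon<1+\int|m|\,d\mu$, because $p_s+\psi'(s)<1$.

The inequality $c_0(\varepsilon)\ge\varepsilon^2/2$ is part of Lemma 4(c). □

## 5. A covering lemma

Parts (a)–(c) below come from Devroye and Krzyżak (1989). We prove them because we need uniformity in the measure. Part (d) uses the random ordering argument associated with the Caro–Wei bound for independent sets in graphs.

**Lemma 1.** *Let $K$ be regular, and let $\nu$ range over all probability measures on $R^d$.*

(a) *$\varrho<\infty$, and $\int K_h(x-z)/K_h\nu(x)\,\nu(dx)\le\varrho$ for all $\nu$, $z$ and $h$.*

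(b) *For fixed $a>0$, the same integral over $\{\|x-z\|\ge a\}$ tends to zero as $h\to0$, uniformly in $\nu$ and $z$.*

(c) *For every bounded Borel set $C$, $\sup_\nu\int_Cd\nu/K_h\nu=O(h^{-d})$ as $h\to0$.*

(d) *If $K$ is a window, then $\varrho=\tau$.*

**Proof.** Partition $R^d$ into congruent cubes $A_j$ of diameter less than $r$, and let $K_j^*=\sup_{A_j}K$. For $x\in A_j$ we have $K_j^*\le\sup_{x+S_r}K$. Regularity thus gives

$$\sum_jK_j^*<\infty.\tag{12}$$

On $z+hA_j$ we have $K_h\nu\ge B\nu(z+hA_j)$, so that $\int_{z+hA_j}d\nu/K_h\nu\le1/B$. Summing with the weights $K_j^*$ shows that $\varrho<\infty$, and rescaling gives the rest of (a). In (b) only a tail of the series (12) contributes. For (c), count the cubes $hA_j$ that meet $C$.

For (d), let $U_1,U_2,\dots$ be independent with law $\nu$, and measure distances in the norm of the window. Call $i$ *isolated* if $\|U_i-z\|\le1$ and $\|U_i-U_j\|>1$ for all $j<i$. At most $\tau$ indices are isolated, and their expected number is

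$$\sum_{i\ge1}\int K(x-z)\big(1-K_1\nu(x)\big)^{i-1}\nu(dx)=w_\nu(z).$$

So $\varrho\le\tau$. Equality is attained when $z=0$ and $\nu$ is uniform on $\tau$ points as in the definition of $\tau$. □

## 6. Three technical lemmas

The first lemma replaces the rare event by a single alternative distribution. Measuring the entropy of a sample conditioned on a rare event goes back to Csiszár (1984). Conditioning further on a few observations is familiar from information-theoretic proofs of de Finetti's theorem (Berta, Gavalakis and Kontoyiannis (2023)). Approximation by a subsample is Maurey's empirical method.

**Lemma 2.** *Let $K$ be regular and let (1) hold. Suppose that $-n^{-1}\log\mathbb P(J_n>\varepsilon)\to c<\infty$ along a subsequence. Along it there are numbers $0<\eta_n\to0$ and laws $Q_n$ on $R^d\times[-1,1]$, with $X$-marginals $\nu_n$ equivalent to $\mu$, such that (6) holds with*

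$$g_n(x)=\frac{\int yK_h(x-z)\,Q_n(dz,dy)}{K_h\nu_n(x)},\qquad H_n=\{K_h\nu_n\le\eta_nK_h\mu\}.$$

*Moreover, $\nu_n(H_n)\le\varrho\eta_n$.*

**Proof.** By Lemma 1(c) and (1), there are balls $C_n\uparrow R^d$ with $v_n=\int_{C_n}d\mu/K_h\mu=o(n)$. Choose positive integers $k=k_n$ with $v_n/k\to0$ and $k/n\to0$. On signed measures, define the seminorm

$$N(Q)=\sum_{a=0}^1\int_{C_n}\Big|\int y^aK_h(x-z)\,Q(dz,dy)\Big|\,\frac{\mu(dx)}{K_h\mu(x)}.$$

By Lemma 1(a), $N(Q)\le2\varrho$ for every probability measure $Q$.

Condition the sample $Z_i=(X_i,Y_i)$ on the event $\{J_n>\varepsilon\}$, and write $\mathbf E$ for expectation under this exchangeable law. Let $\hat P_j$ be the empirical measure of $Z_1,\dots,Z_j$, and let $\hat\mu_n$ be the $X$-marginal of $\hat P_n$.

Given $\hat P_n$, the first $k$ observations are a sample without replacement. The conditional mean square of $\int y^aK_h(x-z)\,d(\hat P_k-\hat P_n)$ is therefore at most $(\sup K)K_h\hat\mu_n(x)/k$. Since $\int K_h\hat\mu_n/K_h\mu\,d\mu\le\varrho$, the Cauchy–Schwarz inequality gives

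$$\mathbf EN(\hat P_k-\hat P_n)\le2\sqrt{(\sup K)\,\varrho\,v_n/k}\to0.$$

Let $\mathcal F=\sigma(Z_1,\dots,Z_k)$, and let $Q^*$ be the law of $Z_{k+1}$ given $\mathcal F$. By exchangeability, $Q^*$ is the law of every $Z_i$, $i>k$, given $\mathcal F$. Hence

$$(1-k/n)(Q^*-\hat P_k)=\mathbf E(\hat P_n-\hat P_k\mid\mathcal F).$$

By Jensen's inequality and the triangle inequality, $\mathbf EN(Q^*-\hat P_n)\le\delta_n^2$ for some positive $\delta_n\to0$.

The conditioned sample has relative entropy $-\log\mathbb P(J_n>\varepsilon)$ with respect to $P^n$. The chain rule and convexity give

$$-\log\mathbb P(J_n>\varepsilon)=\sum_{i=1}^n\mathbf ED\big(\mathrm{law}(Z_i\mid Z_1,\dots,Z_{i-1})\,\|\,P\big)\ge(n-k)\,\mathbf ED(Q^*\|P).$$

By Markov's inequality, $\mathbf E(N(Q^*-\hat P_n)\mid\mathcal F)\le\delta_n$ with probability at least $1-\delta_n$. Since $D\ge0$, we can fix an outcome of $Z_1,\dots,Z_k$ in that event for which

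$$D(Q^*\|P)\le\frac{-\log\mathbb P(J_n>\varepsilon)}{(n-k)(1-\delta_n)}=c+o(1).$$

We can then complete it to a sample with $J_n>\varepsilon$ and $N(Q^*-\hat P_n)\le\delta_n$. Fix this sample as well.

Put $Q_n=(1-\delta_n)Q^*+\delta_nP$ and $\eta_n^2=(1+4\varrho)\delta_n$. Then $\nu_n$ is equivalent to $\mu$, $D(Q_n\|P)\le c+o(1)$, and $N(Q_n-\hat P_n)\le\eta_n^2$.

The integral $\int(y-m_n(x))K_h(x-z)\,d\hat P_n$ vanishes, also when the denominator of $m_n(x)$ is zero. Therefore

$$g_n(x)-m_n(x)=\frac1{K_h\nu_n(x)}\int(y-m_n(x))K_h(x-z)\,d(Q_n-\hat P_n).$$

As $|m_n|\le1$, we obtain $\int_{C_n\setminus H_n}|g_n-m_n|\,d\mu\le N(Q_n-\hat P_n)/\eta_n\le\eta_n$. Consequently,

$$\varepsilon<J_n\le\int_{H_n^c}|g_n-m|\,d\mu+\int_{H_n}(1+|m|)\,d\mu+\eta_n+2\mu(C_n^c),$$

which proves (6). Lastly, $\nu_n(H_n)\le\eta_n\int K_h\mu/K_h\nu_n\,d\nu_n\le\varrho\eta_n$ by Lemma 1(a). □

A *generalized configuration* is indexed by an arbitrary measurable space with equivalent probability measures $\lambda$ and $\nu$. Location, mark and value are measurable functions, and the mark takes finitely many values in $(-1,1)$. The smoothed value $g$, the error and the cost are defined as before, with integrals in place of sums. The denominator of $g$ is positive almost everywhere because $K\ge BI_{S_r}$.

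**Lemma 3.** *A generalized configuration with error greater than $\varepsilon$ has cost at least $c_K(\varepsilon)$. The function $c_K$ is finite and left continuous on $(0,2)$.*

**Proof.** We may assume that the cost is finite. Draw $\omega_1,\dots,\omega_N$ independently from $\pi=(\lambda+\nu)/2$. Give these points weights proportional to $(d\lambda/d\pi)(\omega_i)$ and $(d\nu/d\pi)(\omega_i)$, which lie in $(0,2)$ almost surely. This is a finite configuration.

By the law of large numbers, its cost converges to the given cost, and $g_1\to g(\omega_1)$ almost surely. By symmetry and boundedness, $N^{-1}\sum_iE|g_i-g(\omega_i)|\to0$. Its error thus converges in probability to the given error. This proves the first assertion.

Choose $-1<p'<p''<1-\varepsilon$. A single point with value $1$ and mark in $[p',p'']$ has error at least $1-p''>\varepsilon$ and cost at most $\kappa(1,p')$. So $c_K(\varepsilon)$ is finite.

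Given $\alpha\in(0,1)$, take $\varepsilon'<\varepsilon$ with $(1-\alpha)\varepsilon'+\alpha(1-p'')>\varepsilon$. To any configuration with error above $\varepsilon'$, adjoin such a point with an unused mark and weight $\alpha$ under both measures, multiplying the old weights by $1-\alpha$. This shows that $c_K(\varepsilon)\le c_K(\varepsilon')+\alpha\kappa(1,p')$. Since $c_K$ is nondecreasing, it is left continuous. □

Part (a) of the last lemma restates the parametrization of Fedotov, Harremoës and Topsøe (2003).

**Lemma 4.** (a) *For $s>0$,*
$$\psi(s)=\max_{|p|\le1}\{\log(\cosh s+p\sinh s)-sp\},$$
*and the maximum is attained at $p_s=1/s-\coth s\in(-1,0)$. The derivative $\psi'$ increases strictly from $0$ to $2$. We have $\kappa(u,p)\ge L(|u-p|)$, with equality for $p=p_s$ and $u=p_s+\psi'(s)<1$.*

(b) *$\varphi$ is a convex increasing bijection from $[0,2)$ onto $[0,\infty)$, and $\varphi(\varepsilon)\ge2\varepsilon^2$.*

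(c) *With $c_0(2)=\infty$, the function $e^{-c_0}$ is concave and decreasing on $[0,2]$, and $t^2/2\le c_0(t)\le L(t)$.*

**Proof.** The formula for the maximum follows by differentiating in $p$. Differentiation in $s$ gives

$$\psi'(s)=2-\frac1s+\frac{1-e^{-2s}-s}{\sinh^2s},\qquad\psi''(s)=\frac1{s^2}+\frac{2s\coth s-3}{\sinh^2s},\tag{13}$$

$$\psi'''(s)=\frac{2\{s^3(2\sinh2s-2s-s\cosh2s)-\sinh^4s\}}{s^3\sinh^4s}.$$

We have

$$2\sinh2s-2s-s\cosh2s=s+\sum_{k\ge1}\frac{4^k(3-2k)}{(2k+1)!}\,s^{2k+1}\le s+\tfrac23s^3,$$

whereas $\sinh^4s>s^4(1+\frac23s^2)$. So $\psi'''<0$, and $\psi''$ decreases from $1$ to $0$. Thus $\psi'$ is concave, increases strictly from $0$ to $2$, and satisfies $\psi'(s)\le s$.

Since $\kappa(u,p)=\sup_s\{su-\log(\cosh s+p\sinh s)\}$, we get $\kappa(u,p)\ge L(|u-p|)$. At $p=p_s$, the partial derivative of $\log(\cosh s+p\sinh s)$ in $s$ equals $p_s+\psi'(s)$, and it is less than one. For this value of $u$ the supremum is attained at $s$, and it equals $s\psi'(s)-\psi(s)=L(\psi'(s))$. This proves (a).

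The function $\psi(s)/s=\int_0^1\psi'(su)\,du$ is concave, increases strictly from $0$ to $2$, and is at most $s/2$. Its inverse $s(\varepsilon)$ is therefore convex, increasing and at least $2\varepsilon$. This proves (b).

For (c), write $t=\psi'(s)$, so that $L'(t)=s$ and $L''(t)=1/\psi''(s)$. For $s\le1$ we have $2s\coth s\le3$, and (13) gives $L''\ge(L')^2$. Also $\psi'(s_*)=\varepsilon_*$ by (13). Hence $e^{-L}$ is concave on $[0,\varepsilon_*]$. Because $L'(\varepsilon_*)=1/(2-\varepsilon_*)$, the function $e^{-c_0}$ continues $e^{-L}$ along its tangent at $\varepsilon_*$. So it is concave and decreasing.

For $s>s_*$, (13) gives $t<2-1/s$, that is, $L'(t)>1/(2-t)=c_0'(t)$. Therefore $c_0\le L$. Finally, $L(t)\ge t^2/2$ by the equality case in (a) and Pinsker's inequality, and $c_0'(t)=1/(2-t)\ge t$ beyond $\varepsilon_*$. □

## 7. Appendix: Proof of Remark 3

By symmetry, assume that $Y$ is unbounded above. Fix $\delta\in(0,1)$ and a set $A$ with $\mu(A)=\delta$. Put $T=|EY|+2\varepsilon/\delta$. Choose $T'$ so large that $\mathbb P(|Y|\le T')\ge1-\delta$ and $\mathbb P(T<Y\le T')>0$. Let $Q$ be $P$ conditioned on

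$$\{X\notin A,\ |Y|\le T'\}\cup\{X\in A,\ T<Y\le T'\}.$$

Then $D(Q\|P)\le-2\log(1-\delta)$. Under $Q$ the response is bounded, the $X$-marginal is equivalent to $\mu$, and the regression function exceeds $T$ on $A$.

By Theorem 1 applied to $Q$, for data drawn from $Q$ the error $J_n$ converges in probability to a limit of at least $\delta(T-|EY|)=2\varepsilon$. Now (5) gives $\liminf n^{-1}\log\mathbb P(J_n>\varepsilon)\ge2\log(1-\delta)$. Let $\delta\to0$. □
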